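\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TM}{\mathrm{TM}^{(f)}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On Byzantine Robust Optimization\\ Without a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed machine learning must cope with workers that hold {\em poisoned data}, and with {\em Byzantine} workers that behave arbitrarily. Farhadkhani, Guerraoui, Gupta and Pinot showed that, for well-conditioned smooth Polyak-\L{}ojasiewicz losses, the second threat costs no more than the first, up to constants. Their main theorem bounds the error of distributed stochastic gradient descent with local momentum and trimmed mean. Its proof couples three recursions through a Lyapunov function, and then treats the two phases of the step-size schedule separately. We give a shorter, self-contained proof for the same algorithm, parameters and assumptions. An induction using the triangle inequality shows that the server's update is, at every step, a gradient with small {\em relative} error plus an explicit absolute error. The expected loss therefore contracts on its own, up to that absolute error. All the constants in the theorem improve. Along the way, we show in a few lines that the trimmed mean has robustness coefficient $f/(n-2f)$ when $f$ of $n$ workers are faulty, which is the best possible for any aggregation rule.
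\end{abstract}

\section{Introduction}

In distributed machine learning (ML), a server trains a model on data that stays with $n$ {\em workers}. Worker $i$ samples from a distribution $\cD^{(i)}$. Given a loss $q(\theta,x)$ that is differentiable in the model $\theta\in\R^d$, its {\em local loss} is
\[
Q^{(i)}(\theta):=\E_{x\sim\cD^{(i)}}[q(\theta,x)].
\]
Up to $f<n/2$ workers are faulty. The server does not know which, and wants to minimize the average local loss of the others.

\subsection{Background: Byzantine failure and data poisoning}

A worker with {\em poisoned data} runs the algorithm on the wrong distribution, whereas a {\em Byzantine} worker may send anything. Farhadkhani, Guerraoui, Gupta and Pinot~\cite{FGGP} compare these threats by pairing a lower bound for the first with an upper bound for the second. The upper bound is their main theorem. It concerns distributed stochastic gradient descent (DSGD) with local momentum and coordinate-wise trimmed mean, on an $L$-smooth loss that satisfies the $\mu$-Polyak-\L{}ojasiewicz (PL) inequality. Theorem~2 of~\cite{FGGP} bounds the expected error after $T$ steps by
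\begin{equation}\label{eq:old}
\frac76\,Q_0\,e^{-\frac{T}{108K}}+\Big(\lambda+\frac1{n-f}\Big)\frac{4374K\sigma^2}{\mu T}+\frac{9\lambda\zeta^2}{2\mu},
\qquad \lambda:=\frac{6f}{n-2f}\Big(1+\frac{f}{n-2f}\Big).
\end{equation}
Here $Q_0$ is the initial error, $K:=L/\mu$, and $\sigma^2$ and $\zeta^2$ bound the noise and the heterogeneity.

\subsection{Lyapunov function vs direct descent}

The momentum coefficient varies with time, and this leads~\cite{FGGP} away from a direct analysis of the loss. Instead, they derive recursions for the loss, for the {\em deviation} of the average momentum from the gradient, and for the {\em drift} between workers. They merge these into a weighted Lyapunov function and check that each coefficient contracts. A further lemma, with two cases and two phases, solves the resulting recursion. It is natural to ask:
\begin{center}
\it Does the expected loss satisfy a one-step contraction by itself?
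\end{center}
It does, and proving this is a shorter route to the theorem.

\subsection{Main results}

\noindent\textbf{A direct proof of the upper bound.} For the algorithm and the schedules of~\cite{FGGP}, we bound the expected error by
\[
Q_0\,e^{-\frac{T-2}{54K}}+\Big(\kappa+\frac1{n-f}\Big)\frac{864K\sigma^2}{\mu T}+\frac{4\kappa\zeta^2}{\mu},
\qquad \kappa:=\frac{f}{n-2f}.
\]
Each term is at most its counterpart in~\eqref{eq:old}. The proof has no Lyapunov function, no drift recursion and no step-size lemma.

\medskip
\noindent\textbf{The exact robustness of the trimmed mean.} The analysis in~\cite{FGGP} imports from~\cite{fixing} a bound on the trimmed mean with coefficient $\lambda$. We prove that bound directly, with $\kappa\le\lambda/6$ in place of $\lambda$. By the lower bound in~\cite{fixing}, no aggregation rule has a smaller coefficient.

\subsection{Key elements of our proof}

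Up to an explicit error, the server moves along a moving average of past true gradients. This average lags behind the current gradient. Suppose the lag is small compared with that gradient. Then the next step, and with it the change in the gradient, is proportional to the gradient as well. The momentum forgets the old lag faster than such a step creates new lag or shrinks the gradient, so the lag {\em stays} relatively small. From there on, the analysis is that of gradient descent with inexact gradients. A single inequality, which says that the step size decreases slowly, covers both phases of the schedule.

\subsection{Other related work}

Local momentum as a defense against Byzantine workers is analyzed in~\cite{history,resam,fixing}, with potentials that add the squared deviation to the loss. Ruan, Wang and Liu~\cite{ruan} recently obtained an $\cO(1/T)$ rate for PL losses under a more general heterogeneity condition, with a different choice of momentum coefficients. Otsuka et al.~\cite[Appendix C.1]{otsuka} give an analysis by virtual iterates for constant parameters. Our detailed comparison is with~\cite{FGGP}, the only proof of~\eqref{eq:old} itself that we know of.

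Closest in viewpoint are Gaucher, Dieuleveut and Hendrikx~\cite{gaucher}. They observe that robust aggregation of {\em exact} local gradients is an inexact gradient oracle, to which the analysis of Ajalloeian and Stich~\cite{biased} applies. We establish a mean-square version of this property for {\em stochastic momentums}, where the lag is the obstacle.

Several of our tools are known. Splitting a momentum into averaged true gradients and averaged noise follows~\cite{liu,cutkosky}. Cutkosky and Mehta~\cite{cutkosky} also bound the lag by the triangle inequality, but they normalize the steps, so that their lengths are known in advance; see~\cite{bolatov} for a Byzantine version. The relative bound of Lemma~\ref{lem:lag}, which we have not seen elsewhere, takes the place of normalization. The schedule comes from~\cite{stich,khaled}, and our last step adapts the usual induction for diminishing step sizes~\cite{bottou}. Lemma~\ref{lem:tm} combines a comparison of order statistics, used for the trimmed mean in~\cite{phocas}, with a classical bound on the mean of a subsample~\cite{samuelson,mallows}. We prove every lemma that we use.

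\subsection{Paper organization}

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:upper} states the algorithm and the theorem. Section~\ref{sec:roadmap} derives the theorem from three lemmas, whose proofs are in Appendix~\ref{app}. Section~\ref{sec:end} concludes.

\section{Problem Statement and Assumptions}\label{sec:problem}

Let $\cH$ be the set of $h:=n-f$ honest workers, and let $Q:=\frac1h\sum_{i\in\cH}Q^{(i)}$ have minimum value $Q^*$. We write $\abs{\cdot}$ for the Euclidean norm, and
\[
\norm{X}:=\big(\E\abs{X}^2\big)^{1/2}
\]
for the root-mean-square norm of a random vector $X$. The following assumptions are those of~\cite{FGGP}. They hold for all $\theta,\theta'\in\R^d$ and $i\in\cH$, with $L,\mu>0$.

\begin{assumption}[Smoothness]\label{a:smooth}
$\abs{\nabla Q^{(i)}(\theta)-\nabla Q^{(i)}(\theta')}\le L\abs{\theta-\theta'}$.
\end{assumption}
\begin{assumption}[PL-condition]\label{a:pl}
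$\abs{\nabla Q(\theta)}^2\ge2\mu\,(Q(\theta)-Q^*)$.
\end{assumption}
\begin{assumption}[Stochasticity]\label{a:noise}
For $x\sim\cD^{(i)}$, the vector $\nabla q(\theta,x)$ has mean $\nabla Q^{(i)}(\theta)$, and $\E\abs{\nabla q(\theta,x)-\nabla Q^{(i)}(\theta)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Heterogeneity]\label{a:het}
$\frac1h\sum_{j\in\cH}\abs{\nabla Q^{(j)}(\theta)-\nabla Q(\theta)}^2\le\zeta^2$.
\end{assumption}

As $\nabla Q$ is $L$-Lipschitz, for all $v\in\R^d$ and $0<\gamma\le1/L$ we have
\begin{equation}\label{eq:descent}
Q(\theta-\gamma v)-Q(\theta)\le-\gamma\langle\nabla Q(\theta),v\rangle+\frac\gamma2\abs{v}^2
=-\frac\gamma2\abs{\nabla Q(\theta)}^2+\frac\gamma2\abs{v-\nabla Q(\theta)}^2.
\end{equation}
Taking $v=\nabla Q(\theta)$ and $\gamma=1/L$ gives $\abs{\nabla Q}^2\le2L(Q-Q^*)$. So either $Q$ is constant and there is nothing to prove, or $K=L/\mu\ge1$. We assume the latter.

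\section{Upper Bound with Byzantine Failure}\label{sec:upper}

\subsection{Algorithm Description}\label{sec:algo}

We recall Algorithm~1 of~\cite{FGGP}. Fix $\theta_0\in\R^d$ and set $m^{(i)}_{-1}=0$. Each step $t=0,\dots,T-1$ has two parts.
\begin{enumerate}
\item Every honest worker $i$ draws $x^{(i)}_t\sim\cD^{(i)}$, computes $g^{(i)}_t=\nabla q(\theta_t,x^{(i)}_t)$, and sends
\[
m^{(i)}_t=\beta_t\,m^{(i)}_{t-1}+(1-\beta_t)\,g^{(i)}_t .
\]
Every other worker $j$ sends an arbitrary vector $m^{(j)}_t$.
\item The server computes $R_t=\TM(m^{(1)}_t,\dots,m^{(n)}_t)$ and broadcasts $\theta_{t+1}=\theta_t-\gamma_tR_t$.
\end{enumerate}
In each coordinate, the trimmed mean $\TM$ discards the $f$ smallest and the $f$ largest inputs, and averages the rest. Let $\cP_t$ be the whole history before the samples of step $t$ are drawn. As usual, the honest samples of step $t$ are independent of each other and of $\cP_t$. The faulty messages of step $t$ may depend on $\cP_t$ and on these samples.

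\subsection{Formal Statement}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold, with $f<n/2$ and $T\ge2$. Put $t_0=\lceil T/2\rceil$, and run the algorithm with either of the following schedules.
\begin{itemize}
\item \textbf{Option 1} (for $T\le54K$): $\gamma_t=\frac1{18L}$ and $\beta_t=0$.
\item \textbf{Option 2} (for any $T$): $\gamma_t=\big(18L+\frac\mu6\max\{0,\,t-t_0+1\}\big)^{-1}$ and $\beta_t=1-18L\gamma_{t-1}$, where $\gamma_{-1}=0$.
\end{itemize}
Then, with $Q_0=Q(\theta_0)-Q^*$ and $\kappa=\frac f{n-2f}$,
\begin{equation}\label{eq:new}
\E[Q(\theta_T)-Q^*]\le Q_0\,e^{-\frac{T-2}{54K}}+\Big(\kappa+\frac1{n-f}\Big)\frac{864K\sigma^2}{\mu T}+\frac{4\kappa\zeta^2}{\mu}.
\end{equation}
\end{theorem}

\begin{remark}
Since $\kappa\le\lambda$ and $e^{2/(54K)}\le e^{1/27}<7/6$, the bound~\eqref{eq:new} implies~\eqref{eq:old}. The statement in~\cite{FGGP} switches between the options at $T=54\mu/L$, while its proof switches at $T=54L/\mu$. As $K\ge1$, Theorem~\ref{thm:main} covers both readings.
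\end{remark}

If $n\ge(2+\nu)f$, then $\kappa\le\frac{2+\nu}{\nu}\cdot\frac fn$. Also $\frac1{n-f}\le\frac2n$. We thus recover Corollary~1 of~\cite{FGGP}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $n\ge(2+\nu)f$ for a constant $\nu>0$. An expected error in $\cO\big(\frac fn\cdot\frac{\zeta^2}\mu+\varepsilon\big)$ is reached with $T\in\cO\big(\frac{1+f}{n}\cdot\frac{K\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}{\varepsilon}\big)$.
\end{corollary}

\section{Roadmap to Proving Theorem~\ref{thm:main}}\label{sec:roadmap}

Write $G_t:=\nabla Q(\theta_t)$. Our aim is to bound $\norm{R_t-G_t}$ at each step, and to insert this bound in~\eqref{eq:descent}.

\medskip
\noindent\textbf{Robustness of the trimmed mean.} The faulty messages are handled by one deterministic fact.

\begin{lemma}\label{lem:tm}
For any $v_1,\dots,v_n\in\R^d$, with $\bar v=\frac1h\sum_{i\in\cH}v_i$,
\[
\abs{\TM(v_1,\dots,v_n)-\bar v}^2\le\frac\kappa h\sum_{i\in\cH}\abs{v_i-\bar v}^2 .
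\]
\end{lemma}

\noindent\textbf{A common description of the two schedules.} Set $\alpha_0:=1$ and $\alpha_{t+1}:=18L\gamma_t\in(0,1]$ for $0\le t<T$. Under Option~2 the first step is idle: $\beta_0=1$, so the honest workers send $0$, and $R_0=0$ by Lemma~\ref{lem:tm}. We therefore start at time $\tau:=0$ under Option~1, and at $\tau:=1$ under Option~2. In both cases,
\[
\theta_\tau=\theta_0,\qquad \alpha_\tau=1,\qquad \beta_t=1-\alpha_t\quad(\tau\le t<T).
\]
Since $1/\gamma_t$ grows by at most $\mu/6$ per step, and $\mu\le L$,
\begin{equation}\label{eq:slow}
\frac{\alpha_{t+1}}{\alpha_t}\;\ge\;1-\frac{\mu\gamma_t}6\;\ge\;1-\frac{\alpha_{t+1}}{108}\qquad(\tau\le t<T).
\end{equation}

\noindent\textbf{Removing the noise and the adversary.} Define the moving average of the true gradients by
\[
s_\tau:=G_\tau,\qquad s_{t+1}:=(1-\alpha_{t+1})\,s_t+\alpha_{t+1}G_{t+1},
\]
and define a deterministic error level $\eta_t\ge0$ by
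\[
\eta_t^2:=3\kappa\zeta^2+3\Big(\kappa+\frac1h\Big)\sigma^2\alpha_t .
\]
By~\eqref{eq:slow}, this level also decreases slowly:
\begin{equation}\label{eq:eta}
\eta_{t+1}^2\ge\Big(1-\frac{\mu\gamma_t}6\Big)\eta_t^2,
\qquad\text{and hence}\qquad
\eta_{t+1}\ge\Big(1-\frac{\alpha_{t+1}}{108}\Big)\eta_t .
\end{equation}

\begin{lemma}\label{lem:noise}
For $\tau\le t<T$, we have $\norm{R_t-s_t}\le\eta_t$.
\end{lemma}

In particular, if $G_\tau,\dots,G_t$ are square integrable, then so are $s_t$, $R_t$ and, by smoothness, $G_{t+1}$. All the expectations below are therefore finite.

\medskip
\noindent\textbf{Relative bound on the lag.} The next lemma replaces the Lyapunov function. Its right-hand side involves only the {\em current} gradient.

\begin{lemma}\label{lem:lag}
For $\tau\le t<T$, we have $\norm{s_t-G_t}\le\frac18\big(\norm{G_t}+\eta_t\big)$.
\end{lemma}

\noindent\textbf{Final step.} It remains to analyze an inexact gradient method.

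\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau\le t<T$. By Lemmas~\ref{lem:noise} and~\ref{lem:lag}, and the Cauchy--Schwarz inequality $(a+9b)^2\le\frac{85}4(a^2+4b^2)$,
\[
\norm{R_t-G_t}^2\le\frac1{64}\big(\norm{G_t}+9\eta_t\big)^2\le\frac13\big(\norm{G_t}^2+4\eta_t^2\big).
\]
Put $\Delta_t:=\E[Q(\theta_t)-Q^*]$. Taking expectations in~\eqref{eq:descent}, and then using Assumption~\ref{a:pl}, we get
\begin{equation}\label{eq:contract}
\Delta_{t+1}\le\Delta_t-\frac{\gamma_t}3\norm{G_t}^2+\frac{2\gamma_t}3\eta_t^2
\le\Big(1-\frac{2\mu\gamma_t}3\Big)\Delta_t+\frac{2\gamma_t}3\eta_t^2 .
\end{equation}
By~\eqref{eq:eta}, the sequence $U_t:=\frac{4\eta_t^2}{3\mu}$ satisfies the reverse inequality:
\[
U_{t+1}\ge\Big(1-\frac{\mu\gamma_t}6\Big)U_t=\Big(1-\frac{2\mu\gamma_t}3\Big)U_t+\frac{2\gamma_t}3\eta_t^2 .
\]
Subtracting gives $\Delta_{t+1}-U_{t+1}\le(1-\frac23\mu\gamma_t)(\Delta_t-U_t)$. These factors are positive and $\Delta_\tau-U_\tau\le Q_0$, so
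\[
\Delta_T\le Q_0\exp\Big(-\frac{2\mu}3\sum_{t=\tau}^{T-1}\gamma_t\Big)+\Big(\kappa+\frac1h\Big)\frac{4\sigma^2\alpha_T}{\mu}+\frac{4\kappa\zeta^2}\mu .
\]
Both options have $\gamma_t=\frac1{18L}$ for $1\le t<t_0$, so the sum is at least $\frac{T-2}{36L}$. Both also have $\alpha_T\le216K/T$. Indeed, $\alpha_T=1\le54K/T$ under Option~1, and $1/\gamma_{T-1}\ge18L+\frac{\mu(T-1)}{12}\ge\frac{\mu T}{12}$ under Option~2. Substituting these two bounds yields~\eqref{eq:new}.
\end{proof}

\section{Concluding Remarks \& Open Problems}\label{sec:end}

With the parameters of~\cite{FGGP}, robust DSGD with momentum is an inexact gradient method in mean square, and its expected loss obeys the one-step bound~\eqref{eq:contract}. The argument uses smoothness only for the average loss $Q$, and uses the aggregation rule only through Lemma~\ref{lem:tm}. Theorem~\ref{thm:main} therefore holds for any rule that satisfies that inequality, with the rule's own coefficient in place of $\kappa$. Even with the earlier coefficient $\lambda$, it implies~\eqref{eq:old}. The simplification thus does not depend on our sharper bound for the trimmed mean.

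We have not revisited the lower bounds of~\cite{FGGP}, or their results on partially poisoned data. Nor do we address their conjecture that the factor $K$ in the noise term is necessary. It would be interesting to know whether a relative bound on the lag also shortens the analysis of methods with compressed communication or local steps.

\appendix

\section{Deferred Proofs for Theorem~\ref{thm:main}}\label{app}

\subsection{Proof of Lemma~\ref{lem:tm}}

Both sides are sums over coordinates, so we may take $d=1$. Let $R$ be the trimmed mean. After translating the inputs, and negating them if needed, we have $\bar v=0$ and $R\ge0$. Let $y_1\le\dots\le y_h$ be the honest inputs. For $j\le h$, the $j$-th smallest of all $n$ inputs is at most $y_j$. Since $R$ averages the inputs of ranks $f+1,\dots,h$, and $\sum_jy_j=0$,
\[
0\le(h-f)R\le\sum_{j=f+1}^hy_j=\sum_{j=1}^h\Big(\frac fh-\mathbf 1_{\{j\le f\}}\Big)y_j
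\le\Big(\frac{f(h-f)}h\sum_{j=1}^hy_j^2\Big)^{1/2},
\]
where the last step is Cauchy--Schwarz. Square, and divide by $(h-f)^2=(n-2f)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Fix $t$, and let $w_k:=\alpha_k\prod_{j=k+1}^t(1-\alpha_j)$ for $\tau\le k\le t$. As $\alpha_\tau=1$, these deterministic weights sum to $1$, and
\[
s_t=\sum_kw_kG_k,\qquad m^{(i)}_t=\sum_kw_k\,g^{(i)}_k\quad(i\in\cH).
\]
By~\eqref{eq:slow}, $\alpha_k(1-\alpha_{k+1})\le\alpha_{k+1}$. Hence $w_\tau\le\dots\le w_t=\alpha_t$, and so $\sum_kw_k^2\le\alpha_t$.

With $\xi^{(i)}_k:=g^{(i)}_k-\nabla Q^{(i)}(\theta_k)$, write
\[
m^{(i)}_t-s_t=b_i+z_i,\qquad b_i:=\sum_kw_k\big(\nabla Q^{(i)}(\theta_k)-G_k\big),\qquad z_i:=\sum_kw_k\,\xi^{(i)}_k .
\]
A bar denotes the average over $\cH$. We have $\bar b=0$, and $\frac1h\sum_{i\in\cH}\abs{b_i}^2\le\zeta^2$ by convexity and Assumption~\ref{a:het}. Given $\cP_k$, the vectors $\xi^{(i)}_k$ are centered and independent across $i$, and the noise of earlier steps is fixed. Thus $\E\langle\xi^{(i)}_k,\xi^{(j)}_l\rangle=0$ whenever $(i,k)\ne(j,l)$. Assumption~\ref{a:noise} now gives
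\[
\norm{z_i}^2\le\alpha_t\sigma^2,\qquad \norm{\bar m_t-s_t}^2=\norm{\bar z}^2\le\frac{\alpha_t\sigma^2}h .
\]
By Lemma~\ref{lem:tm}, and because the mean minimizes the sum of squared distances,
\[
\norm{R_t-\bar m_t}^2\le\frac\kappa h\sum_{i\in\cH}\norm{m^{(i)}_t-s_t}^2
\le\frac{2\kappa}h\sum_{i\in\cH}\big(\norm{b_i}^2+\norm{z_i}^2\big)\le2\kappa\,(\zeta^2+\alpha_t\sigma^2).
\]
Finally, Young's inequality gives $\norm{R_t-s_t}^2\le\frac32\norm{R_t-\bar m_t}^2+3\norm{\bar m_t-s_t}^2\le\eta_t^2$. \qed

\subsection{Proof of Lemma~\ref{lem:lag}}

Let $N_t:=\norm{G_t}+\eta_t$. We show that $\norm{s_t-G_t}\le N_t/8$ by induction, starting from $s_\tau=G_\tau$. Assume the claim at some $t<T-1$, and write $\alpha=\alpha_{t+1}=18L\gamma_t$. With Lemma~\ref{lem:noise}, it gives $\norm{R_t}\le\eta_t+\frac18N_t+\norm{G_t}=\frac98N_t$. By smoothness,
\[
\norm{G_{t+1}-G_t}\le L\gamma_t\norm{R_t}\le\frac\alpha{16}N_t .
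\]
Since $s_{t+1}-G_{t+1}=(1-\alpha)(s_t-G_{t+1})$, the new lag satisfies
\[
\norm{s_{t+1}-G_{t+1}}\le(1-\alpha)\frac{N_t}8+\frac\alpha{16}N_t=\Big(1-\frac\alpha2\Big)\frac{N_t}8 .
\]
On the other hand, by the triangle inequality and~\eqref{eq:eta},
\[
N_{t+1}\ge N_t-\frac\alpha{16}N_t-\frac\alpha{108}\eta_t\ge\Big(1-\frac\alpha2\Big)N_t .
\]
The last two displays give the claim at $t+1$. \qed

\end{document}
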